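# An extensive lower bound on the distance from Gibbs equilibrium for an analog neural network with white synaptic noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ichiki and Shiino describe the stationary state of an analog Hopfield network with white synaptic noise by a Gibbs measure at a self-consistent temperature. We show that this description can fail in their own model, with quartic double-well neurons and random Hebbian couplings, however weak the synaptic noise is. For each synaptic noise intensity $0<\tilde D<1$ and each sufficiently small load $\alpha>0$, we give an explicit interval of additive noise intensities. In this interval, with high probability, the stationary law has relative entropy at least $c\alpha N$ with respect to the Gibbs measure at every temperature. For sufficiently weak synaptic noise and a fixed number $p$ of patterns, we also find the limiting stationary law of the overlaps in the critical window. Letting $p\to\infty$ after $N\to\infty$, we locate the true retrieval transition. In this limit the Gibbs description gives the correct order parameters precisely outside the same interval.

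## 1. Introduction

White noise on the synapses of an analog network acts on each neuron as a heat bath. Its temperature $D+\tilde D\hat q$ depends on the mean square activity $\hat q$. Ichiki and Shiino [1] treated $\hat q$ as self-averaging and concluded that the large network has a Gibbs equilibrium at a self-consistent temperature. From this they derived a Thouless–Anderson–Palmer (TAP) equation. The dynamics has no detailed balance, and we ask how far the Gibbs description can be justified.

The obstruction comes from the first-order transition between the glass and retrieval phases. The activity $\hat q$ is larger in the retrieval phase. For some parameters, a retrieving network is therefore too hot for retrieval to be the Gibbs phase, while a glassy network is too cold for the glass to be the Gibbs phase.

The Gibbs measure itself has been studied extensively. Amit, Gutfreund and Sompolinsky [2] predicted the first-order line $T\simeq1-2.6\sqrt\alpha$ for Ising neurons. Bovier and Gayrard [3] analysed the overlap distribution rigorously on this scale. Gentz and Löwe [4] found the random quartic law of the overlaps at criticality for finitely many patterns. The free energy at positive load is treated in [5]. These works concern equilibrium at a prescribed temperature, and our static calculation is an auxiliary version of the one in [2] for analog neurons.

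That a state-dependent temperature can change the relative stability of phases goes back to Landauer [6]. Cerf and Gorny [7] solved a static Curie–Weiss model whose temperature is the empirical second moment. Critical fluctuations of mean-field dynamics were studied by Dawson [8] and, without reversibility, by Dai Pra and Tovazzi [9]. We know of no earlier comparison of the stationary law of the model in [1] with its proposed Gibbs measure.

We have two aims.

(i) At small extensive load, we prove a relative entropy lower bound proportional to $N$ in an explicit wedge of the phase diagram (theorem 1).

(ii) For weak synaptic noise and fixed $p$, we identify the true critical law (theorem 2). It is a Gaussian ensemble in the sense of Challa and Hetherington [10], the law of a system coupled to a finite heat bath. It gives the true transition, and shows that the wedge is sharp, in the limit $N\to\infty$ followed by $p\to\infty$ (theorem 3).

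Section 2 defines the model and section 3 solves a reduced model of the overlaps. Sections 4 and 5 prove the lower bound and the limit law. Section 6 gives the phase diagram, and section 7 states what remains open.

## 2. Model and Fokker–Planck operator

Let $\Xi$ be an $N\times p$ matrix of independent uniform signs, with rows $\xi_i$. Put $\alpha=p/N$ and $\bar J=\Xi\Xi^{\mathsf T}/N-\alpha I$. Fix $A>0$; the value used in [1] is $A=20$. Define

$$H(x)=\sum_i\phi(x_i)-\tfrac12x\cdot\bar Jx,\qquad \phi(x)=\tfrac A4x^4-\tfrac A2x^2 .$$

A bar over a function of $x_i$ denotes its average over $i$, and $\hat q=\overline{x^2}$. The Itô dynamics of [1], with additive noise $D\ge0$ and synaptic noise $\tilde D$, has generator

$$L=\sum_i\left(T_i\,\partial_i^2-\partial_iH\,\partial_i\right),\qquad T_i=\hat T-\frac{\tilde Dx_i^2}{N},\qquad \hat T=D+\tilde D\hat q .$$

Neither $T_i$ nor the local field $h_i=(\bar Jx)_i$ depends on $x_i$. We write $\Gamma(f,f')=\sum_iT_i\,\partial_if\,\partial_if'$.

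The quartic confinement ensures that a stationary law $\pi$ exists. For $D>0$ it is unique and has a smooth positive density. We write $E$ for expectation under $\pi$, $P_T\propto e^{-H/T}$ for the Gibbs measure, and $\mathrm{KL}$ for relative entropy.

Let $\langle\cdot\rangle_{T,h}$ be the single-neuron average with weight $e^{-(\phi(x)-hx)/T}$. The susceptibility $\chi(T)=\langle x^2\rangle_{T,0}/T$ is the variance of $y=x/\sqrt T$, whose weight is $\exp(-ATy^4/4+Ay^2/2)$. It decreases strictly from $\infty$ to $0$. Define $T_0$ by $\chi(T_0)=1$, and let $k=\langle y^4\rangle_{T_0,0}>1$.

Integration by parts gives $AT_0k=A+1$ and $AT_0\langle y^6\rangle=Ak+3$. Since $\langle y^6\rangle>k^2$, we get $k<3$. The same identities give $T_0\chi'(T_0)=-\theta$, with $\theta$ as follows:

$$g=\frac{3-k}6,\qquad \theta=\frac{A(k-1)+2}4,\qquad \zeta=\tilde D+\frac{1-\tilde D}\theta,\qquad \gamma=\frac{\tilde D(k-1)}{2\zeta}.$$

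At zero load the critical line is $D=T_0(1-\tilde D)$. We measure the distance from it by a parameter $a$:

$$D=T_0\left(1-\tilde D-\zeta a\sqrt\alpha\right).\tag{1}$$

We use the GHS inequality in the form of [11]: for an even quartic weight, the log-Laplace transform $\Lambda$ satisfies $\Lambda'''(h)\le0$ for $h\ge0$.

## 3. A reduced model of the overlaps

For $u\in\mathbb R^p$ write $R=|u|^2$. Given a symmetric matrix $W$ and $b\ge3g$, define

$$\Psi_{\tau,b}(u)=\frac\tau2R+\frac12u\cdot Wu-\frac b4R^2+\frac g2\sum_\mu u_\mu^4,\qquad Q_{\tau,b}(du)\propto e^{p\Psi_{\tau,b}(u)}du .$$

In the network, $W=(\Xi^{\mathsf T}\Xi/N-I)/\sqrt\alpha$. The model is close to the spherical spin glass [12] and can be solved in the same way.

Let $\sigma$ be the semicircle law on $[-2,2]$, and $G(\lambda)=\int(\lambda-x)^{-1}\sigma(dx)$. Thus $\lambda=G+1/G$ and $G'=-G^2/(1-G^2)$. For $s\ge0$ put

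$$\Sigma_s(\tau,b)=\min_{\lambda\ge2}\left\{\frac{(\lambda+\tau)^2}{4b}+2g^2s^3G(\lambda)-\frac12\int\log(\lambda-x)\,\sigma(dx)\right\}-\frac32gs^2 .\tag{2}$$

The expression in braces is strictly convex in $(\lambda,\tau)$. Let $\lambda_s$ be the minimiser and $R_s=(\lambda_s+\tau)/b$. We call $(R_s,s)$ an *optimal pair* if $s$ maximises $\Sigma_s$.

**Lemma 1.** *There is $\tau_c(b)>0$ with the following properties. For $\tau<\tau_c$ the only maximiser is $s=0$. For $\tau>\tau_c$ there is a unique maximiser, and it satisfies $s\ge3/(4g)$. At $\tau_c$ there is one maximiser of each kind. The optimal value of $R_s$ is strictly increasing in $\tau$, and is continuous except for an upward jump at $\tau_c$.*

*Proof.* For $s>0$ we have $\lambda_s>2$, because $G'(2+)=-\infty$. Hence

$$R_s=G(\lambda_s)-4g^2s^3G'(\lambda_s).\tag{3}$$

It follows that $\lambda_s$ and $R_s$ increase strictly with $s\ge0$. Since $\partial_\tau\Sigma_s=R_s/2$, the difference $\Sigma_s-\Sigma_0$ increases strictly with $\tau$ when $s>0$.

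The trial value $\lambda=\lambda_0$ and the bound $G\le1$ give $\Sigma_s<\Sigma_0$ for $0<s<3/(4g)$. The trial value $\lambda=2gs+2$ gives $\Sigma_s\le-gs^2/6+O(s)$, so maxima are attained.

As $\tau\to-\infty$, the trial value $\lambda=2gs-\tau$ gives $\Sigma_s-\Sigma_0\le-gs^2/6+o(1)$, uniformly in $s$. As $\tau\to+\infty$, take $s=\tau/(b-2g)$ and use $G\ge1/\lambda$. This gives $\Sigma_s\ge\tau^2/(4b-8g)-o(\tau^2)$, whereas $\Sigma_0\sim\tau^2/(4b)$. So $\max_{s\ge3/(4g)}(\Sigma_s-\Sigma_0)$ has exactly one zero, which we call $\tau_c$.

Next, $\partial_s\Sigma_s=3gs\,(2gsG(\lambda_s)-1)$. By (3), a positive critical point has $s=1/(2gG)$ with

$$\tau=(b-1)G+\Big(\frac b{2g}-1\Big)\frac1G+\frac b{2g}\frac G{1-G^2}.$$

The right side is positive and strictly convex on $(0,1)$. Therefore $\tau_c>0$, and there are at most two positive critical points. Two positive maximisers would require three.

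Finally, $\max_s\Sigma_s$ is strictly convex in $\tau$. Where the maximiser is unique, its derivative is $R_s/2$ and varies continuously. ∎

Let $R_-<R_+$ be the two optimal values at $\tau=\tau_c(3g)$, $b=3g$, and set

$$a_\pm=\tau_c(3g)+\gamma R_\pm .$$

By lemma 1,

$$\{\tau+\gamma R:\ \tau\in\mathbb R,\ (R,s)\text{ optimal for }(\tau,3g)\}=\mathbb R\setminus(a_-,a_+).\tag{4}$$

As a numerical check, the Ising value $g=1/3$ gives $\tau_c\approx2.6$, in agreement with [2], together with $R_-\approx4.6$ and $R_+\approx7.3$.

**Lemma 2.** *Suppose that $p\to\infty$ and that, for every $n$,*

$$\limsup\|W\|\le2,\qquad \max_{\mu,\mu'}\Big|(W^n)_{\mu\mu'}-\delta_{\mu\mu'}\int x^n\sigma(dx)\Big|\to0.\tag{5}$$

*Then under $Q_{\tau,b}$ the pair $(R,\max_\mu u_\mu^2)$ lies in any given neighbourhood of the optimal pairs, except with probability $e^{-cp}$.*

*Proof.* Normalise Lebesgue measure by $(p/2\pi)^{p/2}$. Let $\lambda>2$, and let $h$ have a bounded number of bounded non-zero entries. By (5) and polynomial approximation, uniformly in such $h$ and locally uniformly in $\lambda$,

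$$\frac1p\log\int e^{p[h\cdot u-u\cdot(\lambda-W)u/2]}du=\frac{|h|^2}2G(\lambda)-\frac12\int\log(\lambda-x)\,\sigma(dx)+o(1).$$

We combine this with the identity

$$\frac\tau2R-\frac b4R^2=\frac{(\lambda+\tau)^2}{4b}-\frac\lambda2R-\frac b4\Big(R-\frac{\lambda+\tau}b\Big)^2 .$$

For a lower bound on the partition function, take $s>0$, $\lambda=\lambda_s$ and $h=(2gs^{3/2},0,\dots,0)$. Convexity gives $\frac g2u_1^4\ge h\cdot u-\frac32gs^2$. Under the Gaussian weight above, $R\to R_s$ in probability, by (3). The partition function is therefore at least $e^{p(\Sigma_s-o(1))}$. By continuity in $s$, its exponent is at least $\max_{s\ge0}\Sigma_s$.

For the upper bound, note that $\Psi\le CR-gR^2/4$, so we may assume $R\le R_1$ for a large constant $R_1$. Round each $u_\mu$ towards zero to a multiple $v_\mu$ of $\varepsilon$. At most $R_1/\varepsilon^2$ entries of $v$ are non-zero, so the number of resulting cells is polynomial in $p$. On a cell,

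$$\frac g2\sum u_\mu^4\le\sum2gv_\mu^3u_\mu-\frac32g\|v\|_4^4+3gR_1\varepsilon^2 .$$

Take $h_\mu=2gv_\mu^3$, $s=\|v\|_6^2$ and $\lambda=\lambda_s+\varepsilon$. The part of the cell on which $|R-R_s|\ge d$ contributes at most

$$\exp p\Big[\Sigma_s-\tfrac32g\big(\|v\|_4^4-s^2\big)-\tfrac b4d^2+o_\varepsilon(1)+o(1)\Big].$$

Here $\|v\|_4^4\ge s^2$. So, apart from an exponentially small probability, $s$ is near a maximiser, $R$ is near $R_s$, and $\|v\|_4^4$ is near $s^2$. The inequalities $s^3\le\|v\|_\infty^2\|v\|_4^4$ and $\|v\|_\infty^2\le s$ then put $\|v\|_\infty^2$ near $s$. ∎

## 4. Virial identity and the entropy lower bound

**Theorem 1.** *Let $\mathcal K$ be a compact subset of the wedge*

$$\{(\tilde D,a):\ 0<\tilde D\le1,\ a_-(\tilde D)<a<a_+(\tilde D)\}.$$

*There are $c,\alpha_0>0$ with the following property. Fix $\alpha_*\in(0,\alpha_0)$ and let $p=\lfloor\alpha_*N\rfloor$. With probability tending to one as $N\to\infty$, for all $(\tilde D,a)\in\mathcal K$ for which (1) gives $D\ge0$, every stationary law satisfies*

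$$\inf_{T>0}\mathrm{KL}(\pi\,\|\,P_T)\ge c\,p .$$

For fixed $\tilde D\in(0,1)$, the wedge corresponds to an interval of $D$ of length $\frac12T_0\tilde D(k-1)(R_+-R_-)\sqrt\alpha$. Since $a_->0$, it also meets the line $D=0$ on which the simulations of [1] were run.

### 4.1. A nearly Gibbs stationary state fixes its temperature

**Lemma 3.** *Suppose that $\|\bar J\|\le2$, $\tilde D\le1$ and $D$ is bounded. If $\eta=\sqrt{(1+\mathrm{KL}(\pi\|P_T))/N}\le1/6$, then $T\le C$ and $E|\hat T-T|\le C\eta$.*

*Proof.* Let $V=x\cdot\nabla H/N$ be the virial. Then

$$L\hat q=2(\hat T-\tilde D\hat q/N-V)\le C-A\overline{x^4}.$$

Hence $E\overline{x^4}\le C$ and $E|V|\le C$.

For $\beta=\pm\eta$ we have $H(\sqrt{1+\beta}\,x)-H(x)=N(\beta V/2+A\beta^2\overline{x^4}/4)$. Rescale $x$ in the partition function, use $\log(1+\beta)\ge\beta-\beta^2$, and add the results for the two signs:

$$\int\exp N\Big[\frac\eta{2T}|V-T|-\frac{\eta^2}2-\frac{A\eta^2}{4T}\overline{x^4}\Big]dP_T\le2 .$$

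The entropy inequality $Ef\le\mathrm{KL}(\pi\|P_T)+\log\int e^fdP_T$ now gives $E|V-T|\le\eta(3T+C)$. Thus $T\le C$ and $E|V-T|\le C\eta$.

Next use $ELf(\hat q)=0$, where $f'(q)=\tanh((D+\tilde Dq-T)/\varepsilon)$. Since $f''\ge0$,

$$E\big[f'(\hat q)(\hat T-\tilde D\hat q/N-V)\big]\le0 .$$

Letting $\varepsilon\to0$ gives $E|\hat T-T|\le E|V-T|+C/N$. ∎

### 4.2. Typical patterns

Suppose theorem 1 is false. Then there is a sequence of networks with $\alpha\to0$, $p\to\infty$, $(\tilde D,a)$ converging in $\mathcal K$, and $\mathrm{KL}(\pi\|P_T)=o(p)$ for some temperatures $T$. At each load we may take $N$ as large as we wish. We may therefore impose any property whose probability tends to one at fixed small load.

We first impose (5). At fixed load, the extreme eigenvalues of $\Xi^{\mathsf T}\Xi/N$ tend to $(1\pm\sqrt\alpha)^2$ [13]. At non-real arguments, its resolvent converges entrywise to the Marchenko–Pastur transform times the identity, with superpolynomially small exceptional probability [14, theorem 2.4]. Cauchy's formula transfers this to the powers of $W$. The rescaled Marchenko–Pastur law tends to $\sigma$ as $\alpha\to0$, which gives (5).

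We also impose two properties, uniformly in unit vectors $u$:

$$\sum_{i\in I}(\xi_i\cdot u)^2\le C|I|\log(eN/|I|)\quad\text{whenever }|I|\ge p,\tag{6}$$

$$\overline{\min\{(\xi_i\cdot u)^4,K\}}-E_\xi\min\{(\xi\cdot u)^4,K\}\to0\quad\text{for each }K\in\mathbb N .\tag{7}$$

Here $E_\xi$ is the uniform average over $\{\pm1\}^p$. Property (6) follows from $E_\xi e^{(\xi\cdot u)^2/4}\le\sqrt2$ and a union bound over sets $I$ and a $\frac12$-net of size $5^p$. Property (7) follows from Hoeffding's inequality on an $\varepsilon$-net of size $(3/\varepsilon)^p$, since $p/N\to0$ and $\|\Xi\|\le2\sqrt N$.

Now suppose that $|\rho(h)|\le C\min(h^4,h^2)$, and that $\rho(h)=(c_4+o(1))h^4+O(h^6)$ near zero. Then, uniformly for bounded $u$,

$$\frac1p\sum_i\rho(\alpha^{1/4}\xi_i\cdot u)=c_4\Big(3R^2-2\sum_\mu u_\mu^4\Big)+o(1).\tag{8}$$

To see this, rank the numbers $(\xi_i\cdot u)^2$ in decreasing order. By (6), the first $p$ contribute $O(\sqrt\alpha\log(e/\alpha))$. The one of rank $j\ge p$ is at most $C\log(eN/j)$, so the ranks from $p$ to $\varepsilon N$ contribute $O(\varepsilon\log^2(e/\varepsilon))$. For the remaining ranks, expand $\rho$ and use (7) with $K$ of order $\log^2(e/\varepsilon)$. Then let $\varepsilon\to0$.

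### 4.3. No Gibbs measure is self-consistent

By lemma 3, $T$ is bounded and $E|\hat T-T|=o(\sqrt\alpha)$. We show that along a subsequence, for some $\varepsilon,c>0$,

$$P_T\big(|\hat T-T|\le\varepsilon\sqrt\alpha\big)\le e^{-cp}.\tag{9}$$

This event has $\pi$-probability tending to one. So (9) implies $\mathrm{KL}(\pi\|P_T)\ge cp/2$, which is the required contradiction.

With $y=x/\sqrt T$, equation (1) reads

$$\hat T-T=(1-\tilde D)(T_0-T)+\tilde DT(\overline{y^2}-1)-T_0\zeta a\sqrt\alpha .\tag{10}$$

Consider the single-site weight $\exp(-ATy^4/4+(A-\alpha)y^2/2)$. Let $\chi_2$ and $\chi_4$ be its second and fourth moments, and $\Lambda$ its log-Laplace transform. Put

$$\rho(h)=\chi_2h^2/2-\Lambda(h),\qquad \tau=(\chi_2-1)/\sqrt\alpha .$$

By GHS, $\chi_4\le3\chi_2^2$, $0\le\rho\le\chi_2h^2/2$, and $\rho(h)/h^2$ is non-decreasing in $|h|$.

The Hubbard–Stratonovich transformation represents $P_T$ as a mixture over $u\in\mathbb R^p$. Given $u$, the $y_i$ are independent, with the above weight tilted by the fields $h_i'=\alpha^{1/4}\xi_i\cdot u$. The density of $u$ is proportional to $e^{-pU}$, where

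$$U(u)=-\frac\tau2R-\frac{\chi_2}2u\cdot Wu+\frac1p\sum_i\rho(h'_i).$$

Pass to a subsequence on which $\tau$ converges in $[-\infty,\infty]$.

*The case $\tau\to+\infty$.* Here $T<T_0$ eventually. A field makes $|y_i|$ stochastically larger. The lower-tail inequality for non-negative variables therefore gives $\overline{y^2}\ge\chi_2(1-\sqrt\alpha)$, except with probability $e^{-p/6}$.

The identity $AT\chi_4=1+(A-\alpha)\chi_2$ gives $T\chi_2\ge1/4$. Hence $T(\overline{y^2}-1)\ge(1-1/\chi_2-\sqrt\alpha)/4\gg\sqrt\alpha$, and (10) yields (9).

*Estimates for the other cases.* Now $T$ stays in a compact subset of $(0,\infty)$. We have $U(\lambda u)\ge\lambda^2U(u)$ for $\lambda\ge1$. A change of variable by the factor $\sqrt2$ then shows that $e^{pU/2}$ has mean at most $2^{p/2}$.

Moreover, $U\ge R$ for all $R\ge R_1$, where $R_1\ge3$ is a constant. If $\tau\to-\infty$, this follows from $\rho\ge0$. If $\tau$ has a finite limit, it follows from (8) on the sphere $R=R_1$ and the scaling inequality. Thus $R\le R_1$ except with probability $e^{-p}$.

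Fix $u$ with $R\le R_1$. The conditional mean of $y_i^2$ is

$$\Lambda''(h)+\Lambda'(h)^2=\chi_2+\tfrac12(\chi_4-\chi_2^2)h^2+O(\min(h^4,h^2)),\qquad h=h_i'.$$

The average of $h_i'^2$ is $\sqrt\alpha R+O(\alpha)$. By (8), the average of the remainders is $O(\alpha)$.

Under a further tilt by $e^{\beta y^2}$ with $|\beta|\le1$, integration by parts bounds the fourth moment of $y_i$ by $C(1+h_i'^2)$. Chernoff's inequality then gives, except with probability $2e^{-c\varepsilon^2p}$,

$$\overline{y^2}=1+\sqrt\alpha\,\big[\tau+\tfrac12(\chi_4-\chi_2^2)R+O(\varepsilon)\big].\tag{11}$$

*The case $\tau\to-\infty$.* Here $T>T_0$ eventually, and (10) and (11) yield (9).

*The case of a finite limit $\tau$.* Now $T=T_0(1-\tau\sqrt\alpha/\theta+o(\sqrt\alpha))$. Equations (10) and (11) become

$$\frac{\hat T-T}{T_0\sqrt\alpha}=\zeta(\tau+\gamma R-a)+O(\varepsilon).$$

By (8) with $c_4=g/4$, we have $U=-\Psi_{\tau,3g}+o(1)$ uniformly on $R\le R_1$. Choose $R_1$ larger than every optimal value of $R$. A factor $e^{o(p)}$ in the density does not affect lemma 2, so $R$ is exponentially concentrated near the optimal values.

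By (4), $\tau+\gamma R$ then stays a fixed distance from $a\in(a_-,a_+)$. Taking $\varepsilon$ small proves (9), and with it theorem 1. ∎

## 5. The stationary law for weak synaptic noise

Let $m=\Xi^{\mathsf T}x/N$ be the vector of overlaps. In this section $u=m/(\sqrt{T_0}\,\alpha^{1/4})$.

**Theorem 2.** *There is $\tilde D_0>0$, depending only on $A$, such that the following holds. Fix $0\le\tilde D<\tilde D_0$, $a\in\mathbb R$ and $p$, and let $D$ be given by (1). As $N\to\infty$, the bounded-Lipschitz distance between the law of $u$ under $\pi$ and $Q_{a,\,3g+\gamma}$ tends to zero in probability over the patterns.*

The case $\tilde D=0$ shows that the Gibbs measure at $T=T_0(1-\tau\sqrt\alpha/\theta)$ gives $Q_{\tau,3g}$. Synaptic noise therefore adds a term $-\gamma R^2/4$ to the exponent, which no change of $\tau$ can reproduce.

Let $\nu$ be the empirical law of the rows $\xi_i$. By tightness and a subsequence argument, it suffices to treat deterministic patterns for which $\nu(\xi)=2^{-p}+O(N^{-1/2})$ and $W$ converges. We assume $\tilde D\le1/2$ and $N$ large, so that $T_i\ge T_0/4$.

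In sections 5.1–5.3, the constants $c$, $C$ and those implicit in $O(\cdot)$ depend only on $A$ and on the moment or test function concerned. Constants $C_p$ may also depend on $p$, $a$ and the pattern sequence. Khintchine's inequality gives $\nu(|\xi\cdot m|^n)\le C|m|^n$. We abbreviate $\langle\cdot\rangle_{T_0,h}$ to $\langle\cdot\rangle_h$, and put

$$\delta=\hat T-T_0=\tilde D(\hat q-T_0)-T_0\zeta a\sqrt\alpha .\tag{12}$$

### 5.1. Moments and Fisher information

Since $|m|^2\le2\hat q$, Hölder's inequality gives $L\overline{x^{2n}}\le C-\overline{x^{2n}}$. All empirical moments therefore have bounded moments.

Let $X=\overline{x^6}$, with $LX\le K-X$. Stationarity applied to $(X-K)_+^n$, together with $\Gamma(X,X)\le C\hat T\,\overline{x^{10}}/N$, gives $\|(X-K)_+\|_n\le CN^{-1/2}$. The event $X>K+1$ thus has probability smaller than any power of $1/N$, and it contributes negligibly to every expectation below. Pointwise bounds are understood to hold off this event. In particular, $|m|\le C$ and $|\nabla H|^2\le CN$.

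Let $\ell=\log(d\pi/dP_{T_0})$ and $\mathcal I=E|\nabla\ell|^2$. Because $T_i$ does not depend on $x_i$, the stationary Fokker–Planck equation is

$$\sum_i\partial_i\Big\{\pi\big[T_i\partial_i\ell+(1-T_i/T_0)\partial_iH\big]\Big\}=0 .$$

Test it against $\ell$, as in [15], and use Cauchy–Schwarz:

$$\mathcal I\le C\sum_iE\big[(T_i-T_0)^2(\partial_iH)^2\big]\le CN\,E\delta^2+C_p .\tag{13}$$

To justify the test, truncate $\ell$ at $\pm n$ and insert a spatial cutoff. After one more integration by parts, the terms containing derivatives of the cutoff are bounded by $n$ times tail moments of $\pi$. Remove the cutoff first, then the truncation.

### 5.2. Local equilibrium

Let $\mathcal S$ be the class of smooth $f$ with $f^{(n)}(x)=O((1+|x|)^{2-n})$ for all $n\ge0$. For $f\in\mathcal S$ and $\phi_h=\phi-hx$, define

$$w_{f,h}(x)=\frac1{T_0}\int_x^\infty\big(f(v)-\langle f\rangle_h\big)e^{-(\phi_h(v)-\phi_h(x))/T_0}dv .$$

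It solves Stein's equation $T_0w'-\phi_h'w=\langle f\rangle_h-f$.

We claim that $|w_{f,h}|\le C$, uniformly in $x$ and $h$. Up to a bounded function independent of $h$, $\phi_h$ equals a function $\psi$ with $\psi''\ge c(1+x^2)$. Let $x_h$ minimise $\psi$, and put $Z=\int e^{-(\psi-\psi(x_h))/T_0}$.

Then $|f-f(x_h)|\le C|\psi'|$, and hence $|\langle f\rangle_h-f(x_h)|\le C/Z$. For $x\ge x_h$, the integral of $\psi'(v)e^{-(\psi(v)-\psi(x))/T_0}$ over $v\ge x$ equals $T_0$. By convexity, the same integral without the factor $\psi'$ is at most $Z$. This proves the claim for $x\ge x_h$. For $x\le x_h$, integrate from $-\infty$ instead.

It follows that $\partial_h\langle f\rangle_h=\langle w_{f,h}\rangle_h$ is bounded. Write $w_f=w_{f,0}$ and $\omega_f=\int_0^xw_f$. Differentiating Stein's equation gives, by induction, $w_f^{(n)}=O((1+|x|)^{-1-n})$. So $\omega_f$, $w_f$ and $w_f'$ belong to $\mathcal S$.

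For a smooth polynomially bounded $Y(x)$, integration by parts gives

$$E\big[Y\,(f(x_i)-\langle f\rangle_{h_i})\big]=T_0E\big[w_{f,h_i}(x_i)\,(\partial_iY+Y\partial_i\ell)\big].$$

Take $Y$ to be the average of $f(x_j)-\langle f\rangle_{h_j}$ over those $j$ with $\xi_j=\xi_i$. Then $|\partial_iY|\le C_p(1+|x_i|)/N$. Average over $i$ and apply Cauchy–Schwarz.

To state the result, let $S_f(\xi)$ be the average of $f(x_j)$ over the neurons with $\xi_j=\xi$, and define

$$h=\xi\cdot m,\qquad r_f(\xi)=S_f(\xi)-\langle f\rangle_h .$$

Using $h_j=\xi_j\cdot m-\alpha x_j$ and (13), we obtain

$$E\,\nu(r_f^2)\le C\,\mathcal I/N+C_p/N\le C\,E\delta^2+C_p/N .\tag{14}$$

Let $r$ be the sum of $|\delta|$, $C_pN^{-1/2}$, and the quantities $\nu(r_f^2)^{1/2}$ for the finitely many $f$ used below. Then $r\le C$.

For even $f$ we have $|\langle f\rangle_h-\langle f\rangle_0|\le Ch^2$. Hence $|\hat q-T_0|\le C(|m|^2+r)$. Substitute this into (12) and use (14). For $\tilde D$ below a constant, this gives

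$$Er^2\le C\tilde D^2E|m|^4+C_p/N .\tag{15}$$

### 5.3. The slow variable

Write $w$ and $\omega$ for $w_f$ and $\omega_f$ with $f(x)=x$. Then $w$ is even and positive. Set

$$M=\frac1N\sum_i\xi_i\,\omega(x_i),\qquad F(h)=\langle x\rangle_h,\qquad \Omega(h)=\langle\omega\rangle_h .$$

Here $F$ is the transfer function, with $F(h)=h-gh^3/T_0+O(h^5)$. By GHS, $1-F'(h)\ge c\min(h^2,1)$. Also $\Omega'>0$, because $\omega$ is increasing.

Averaging Stein's equation for $w_f$ with the weight at $(T,h)$ gives

$$\langle f\rangle_{T,h}-\langle f\rangle_{T_0,0}=h\langle w_f\rangle_{T,h}+(T-T_0)\langle w_f'\rangle_{T,h}.\tag{16}$$

In particular $h\langle w\rangle_h=F(h)$. Applying $L$ to $M$ therefore yields, up to an error at most $C_p/N$,

$$LM=-m+\nu(\xi F(h))+\nu(\xi h\,r_w)+\delta\,\nu(\xi\langle w'\rangle_h)+\delta\,\nu(\xi r_{w'}).\tag{17}$$

Since $w'$ is odd, Hölder's and Khintchine's inequalities give

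$$LM=-\big(m-E_\xi\xi F(h)\big)+O(|m|r+r^2),\qquad M=E_\xi\xi\Omega(h)+O(r).\tag{18}$$

Let $h^{(\mu)}$ denote $h$ with its $\mu$th term replaced by a variable uniform on $[-|m_\mu|,|m_\mu|]$. The $\mu$th components of $E_\xi\xi\Omega(h)$ and $m-E_\xi\xi F(h)$ equal $m_\mu$ times the means of $\Omega'(h^{(\mu)})$ and $1-F'(h^{(\mu)})$, respectively.

The second moment of $h^{(\mu)}$ lies between $|m|^2/3$ and $|m|^2$, and its fourth moment is at most $3|m|^4$. By the Chebyshev and Paley–Zygmund inequalities, the two means are at least $c$ and $c|m|^2$. They are at most $C$ and $C|m|^2$. Consequently

$$|m|\le C(|M|+r),\qquad M\cdot LM\le-c|m|^4+Cr^2 .$$

Stationarity of $|M|^2$ gives $E|m|^4\le C\,Er^2+C_p/N$. Combine this with (15). For $\tilde D<\tilde D_0(A)$ we obtain

$$E|m|^4+Er^2\le C_p/N .\tag{19}$$

In particular, the laws of $u$ are tight.

### 5.4. The limiting equation

From here on, constants may depend on $p$ and on the test function. Let $\kappa=\Omega'(0)=\langle w^2\rangle_0$, and put $\tilde u=M/(\kappa\sqrt{T_0}\,\alpha^{1/4})$. By (18) and (19), $\tilde u-u\to0$ in probability.

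Take $\Theta=\vartheta(\tilde u)$ with $\vartheta\in C_c^\infty(\mathbb R^p)$. On the support of $\Theta$,

$$|m|\le C(N^{-1/4}+r),\qquad |u-\tilde u|\le CN^{1/4}r,\qquad |L\Theta|\le C(r+N^{1/4}r^2).\tag{20}$$

We write $X\simeq X'$ if $\sqrt N\,E[\Theta(X-X')]\to0$ for every such $\vartheta$.

For $f=x^2$ or $f=w$, let $Y=S_{\omega_f}(\xi)-\langle\omega_f\rangle_0$. This variable is bounded, and $\|Y\|_2=O(N^{-1/2})$ because $\omega_f$ is even. By (19) and (20),

$$E[\Theta LY]=-E[YL\Theta]-2E\Gamma(\Theta,Y)=O(N^{-3/4}).$$

On the other hand, (16) gives $LY=-r_f+\delta\langle w_f'\rangle_0+O(|m|r+r^2)$. It also gives $\langle w_f'\rangle_0=\partial_T\langle f\rangle$, where derivatives are taken at $(T_0,0)$. Hence

$$r_f(\xi)\simeq\delta\,\partial_T\langle f\rangle .\tag{21}$$

For $f=x^2$ we have $\partial_T\langle x^2\rangle=1-\theta$ and $\langle x^2\rangle_h=T_0+\frac12(k-1)h^2+O(h^4)$. Thus

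$$\hat q-T_0\simeq\tfrac12(k-1)T_0\sqrt\alpha\,|\tilde u|^2+(1-\theta)\delta .$$

Substitute this into (12) and use $1-\tilde D(1-\theta)=\theta\zeta$:

$$\theta\delta/T_0\simeq\sqrt\alpha\,(\gamma|\tilde u|^2-a).\tag{22}$$

Now expand (17). By (19) and (20), we may replace $u$ by $\tilde u$ and absorb factors of $\tilde u$ into the test function. Using (21) with $f=w$, we find

$$\kappa L\tilde u_\mu\simeq\sqrt\alpha\Big[(W\tilde u)_\mu-g\big(3|\tilde u|^2\tilde u_\mu-2\tilde u_\mu^3\big)\Big]+\delta\,\tilde u_\mu\big[\partial_T\langle w\rangle+\partial_h\langle w'\rangle\big].$$

The mixed derivative of (16) with $f=x$ shows that the last bracket equals $\chi'(T_0)=-\theta/T_0$. Together with (22) and (14), this gives

$$\kappa L\tilde u\simeq\sqrt\alpha\,\nabla\Psi_{a,3g+\gamma}(\tilde u),\qquad \kappa\,\Gamma(\tilde u_\mu,\tilde u_{\mu'})\simeq\sqrt\alpha\,\delta_{\mu\mu'}/p .$$

Since $EL\Theta=0$, every limit law of $u$ annihilates $\nabla\Psi_{a,3g+\gamma}\cdot\nabla\vartheta+p^{-1}\Delta\vartheta$ for all $\vartheta\in C_c^\infty$. This operator generates a non-explosive elliptic diffusion. By Echeverría's theorem [16], a probability law that annihilates it in this sense is invariant for the diffusion. The unique invariant law is $Q_{a,3g+\gamma}$, which proves theorem 2. ∎

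## 6. Phase diagram

**Theorem 3.** *Let $0<\tilde D<\tilde D_0$ and $a_c=\tau_c(3g+\gamma)$. Then $a_-<a_c<a_+$. For $a\ne a_c$, let $N\to\infty$ and then $p\to\infty$. The pair $(|u|^2,\max_\mu u_\mu^2)$ converges, in probability over the patterns and $\pi$, to the optimal pair $(R,s)$ for $(a,3g+\gamma)$. Moreover:*

1. *There is no retrieval ($s=0$) for $a<a_c$, and there is retrieval ($s\ge3/(4g)$) for $a>a_c$.*
2. *If $a\notin(a_-,a_+)$, then $(R,s)$ is also optimal for the Gibbs problem $(\tau,3g)$ at the self-consistent value $\tau=a-\gamma R$.*
3. *If $a\in(a_-,a_+)$, then $R_-<R<R_+$, so $(R,s)$ is optimal for the Gibbs problem at no $\tau$. It is still a stationary point of that problem at $\tau=a-\gamma R$.*

*Proof.* As $N\to\infty$, $W$ converges in law to a symmetric matrix with zero diagonal and independent $N(0,1/p)$ entries above it. This matrix differs from a GOE matrix by a diagonal matrix whose norm is $o(1)$ as $p\to\infty$. The GOE has norm tending to $2$ and obeys the entrywise semicircle law [14, theorem 2.12]. So (5) holds in probability. The convergence and statement 1 follow from theorem 2 and lemmas 1 and 2.

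Let $b=3g$, let $(R_*,s_*)$ be optimal for $(\tau,b)$, and put $a=\tau+\gamma R_*$. By Cauchy–Schwarz,

$$\frac{(\lambda+a)^2}{b+\gamma}\le\frac{(\lambda+\tau)^2}b+\gamma R_*^2 .$$

Equality holds exactly when $\lambda+\tau=bR_*$, and there the $\lambda$-derivatives of the two sides also agree. Since $R_s$ increases strictly with $s$, (2) gives

$$\Sigma_s(a,b+\gamma)\le\Sigma_s(\tau,b)+\gamma R_*^2/4,$$

with equality only at $s=s_*$. Hence $(R_*,s_*)$ is the unique optimal pair for $(a,b+\gamma)$. By (4), this proves statement 2.

At $a_-$ the unique maximiser is therefore zero, and at $a_+$ it is positive. This gives $a_-<a_c<a_+$.

The optimal $R$ increases strictly with $a$ and equals $R_\pm$ at $a_\pm$, so $R_-<R<R_+$ in between. Finally, the conditions on $\lambda$ and $s$ depend on $(\tau,b)$ only through $R=(\lambda+\tau)/b$. This ratio is the same for $(a,3g+\gamma)$ and $(a-\gamma R,3g)$, which completes statement 3. ∎

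In this limit the first-order line of the Gibbs theory opens into a wedge. For $a_-<a<a_c$ the stationary state is a glass at a temperature where the Gibbs measure retrieves. For $a_c<a<a_+$ it is a retrieval state whose order parameters are not those of any Gibbs phase.

## 7. Concluding remarks

For the quartic Hebbian network of [1], the Gibbs description cannot be made into a theorem valid throughout the phase diagram, even up to $o(N)$ in relative entropy. Restricting to weak synaptic noise or choosing a different effective temperature does not help.

Our results do not contradict the order parameter equations of [1], read as equations for possible branches. By theorem 3, the true state in the iterated limit remains a stationary point of the Gibbs variational problem. What fails is the selection of the branch by the effective free energy. There the correct selection rule is obtained by replacing $3g$ with $3g+\gamma$ in (2).

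Three questions remain open. At extensive load we have proved the lower bound, but have not identified the stationary state. We expect theorem 3 to describe it as $\alpha\to0$. We have also not shown that the Gibbs description holds outside the wedge at extensive load.

Finally, theorem 2 is proved only for $\tilde D<\tilde D_0$. Setting $p=1$, $a=0$ and $\tilde D=1$ formally in its limit law gives $\exp(-ku^4/12)$. This is the law found by Cerf and Gorny [7] in their static model, which suggests that the restriction can be removed.
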